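# Exact inequalities between real and complex purification dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitored dynamics with real ($\beta=1$) and complex ($\beta=2$) Kraus operators purify along different curves, and at short rescaled times the real one is ahead. We ask whether it stays ahead. For Haar-random gates alternating with projective measurements, and for products of Ginibre matrices, we prove that under Born's rule it never falls behind. In every dimension, at every time and from every real initial state, the average von Neumann entropy is nondecreasing in $\beta\in\{1,2,4\}$. So are the Rényi entropies of index $n<1$, while the purity and the sums of the largest eigenvalues are nonincreasing. The proof rests on a monotonicity in $\beta$ of the Dixon–Anderson law for the spectrum of a random corner. For Gaussian weak measurements, the comparison covers all continuous convex spectral functions, and the real speed-up is at most a factor of two. For that model, started from the maximally mixed state, we also find the late-time decay rate of the entropy at each replica index $N\ge0$, uniformly in the dimension. The real rate is the larger one exactly when $N>1/\sqrt2$, so forced measurements reverse the order. Examples show that the Born-rule ordering can fail for unsharp measurements and for $n>1$.

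## Introduction

A scrambling quantum system that is measured only weakly loses its entropy very slowly [1,2]. On the scale of the purification time $t_{\rm P}$, its evolution is described by products of large random matrices, and averaged entropies are expected to be universal functions of $x=t/t_{\rm P}$ [3]. Complex Kraus operators can be treated by determinantal methods [4,5], and universality of the leading singular values has been proved for unitarily invariant factors [6]. Clifford circuits form a separate, exactly solvable class [7].

Gerbino, Kim, Giachetti, De Luca and Turkeshi [8] identified a further class, generated by real Kraus operators. Their replica expansion of the entropies contains a negative term linear in $x$ that is absent in the complex case. They interpret it as a greater efficiency of real monitoring, which they attribute to the smaller space of real matrices.

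Here we ask whether this advantage is an inequality: *does a real process purify at least as much as its complex counterpart, at every size and every time?*

The expansion cannot decide this. Its linear term is the same for Born's rule and for forced measurements, and we will see that these two averages give opposite answers at late times. The known comparisons between Dyson indices do not decide it either. The stochastic orderings of Refs. [9,10] concern the Hermite and Laguerre ensembles and their edge limits, whereas a measurement acts on an arbitrary spectrum. In that generality, Gorin and Marcus [11] showed that the mean characteristic polynomial of a random corner does not depend on $\beta$, and that the eigenvalues freeze onto its roots as $\beta\to\infty$. We need an inequality between two finite values of $\beta$.

We prove such an inequality for a cone of spectral functions that contains the purity and minus the von Neumann entropy. We also show that complex and quaternionic corners preserve this cone, so the inequality can be iterated. This answers the question affirmatively for Born averages of these observables in the projective and Ginibre models of Ref. [8]. A separate argument treats the continuous-time model. No replica continuation is used.

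Section I states the results. Sections II and III deal with discrete time, and Sec. IV with continuous time. Section V determines the late-time rates, and Sec. VI gives two counterexamples. The Supplemental Material checks that the physical observables belong to the cone.

## I. Framework, averages, and results

Let $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$, and put $\theta=\beta/2$. A Hermitian $q\times q$ matrix over $\mathbb F$ has $q$ real eigenvalues, and its trace means their sum. All processes start from the same real density matrix $\rho_0$. The unnormalized state $\check\rho$ follows one of three protocols.

* **(P)** Each step applies an independent Haar unitary matrix over $\mathbb F$, followed by a projective measurement with real projectors. Their ranks are arbitrary, and may depend on the step and on earlier outcomes by a rule common to all $\beta$.
* **(G)** Each step maps $\check\rho\mapsto K\check\rho K^\dagger$, where $K$ is an independent Ginibre matrix over $\mathbb F$ with $\mathbb E|K_{ab}|^2=1/q$.
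* **(W)** In continuous rescaled time, $\check\rho_x=M_x\rho_0M_x^\dagger$, where $M_0=1$ and
$$dM=\Big(\tfrac12\,dW-\tfrac18\big(q-1+\tfrac2\beta\big)dx\Big)M .\tag{1}$$
Here $W$ is Hermitian Brownian motion over $\mathbb F$, with $|dW_{ab}|^2=dx$ for $a\ne b$ and $dW_{aa}^2=(2/\beta)dx$. This is the weak-measurement model of Ref. [8], with $x=4\Gamma t/q$.

Let $y$ be the spectrum of $\check\rho$, and let $Z=\sum_iy_i$. To a continuous symmetric function $\Phi$ of the normalized spectrum we attach its homogeneous extension $f(y)=Z\,\Phi(y/Z)$. The Born average is
$$\langle\Phi\rangle_\beta=\sum_{\mathbf a}\mathbb E\,f(y),\tag{2}$$
where the sum over measurement records $\mathbf a$ is present only in (P).

Our observables are the Rényi entropies $S_n$, with $S_1$ the von Neumann entropy, the purity $\Pi=\operatorname{Tr}\rho^2$, and the sums $\Lambda_r$ of the $r$ largest eigenvalues of $\rho$.

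**Theorem 1.** *In (P) and (G), for every $q$, every real $\rho_0$ and every number of steps,*
$$\langle\Phi\rangle_1\ \ge\ \langle\Phi\rangle_2\ \ge\ \langle\Phi\rangle_4\tag{3}$$
*for $\Phi=-S_n$ with $0<n\le1$, for $\Phi=\Pi$, and for $\Phi=\Lambda_r$ with $1\le r\le q$.*

The last case says that the mean ordered spectrum of the real process majorizes that of the complex one.

**Theorem 2.** *In (W), let $\beta<\beta'$ belong to $\{1,2,4\}$. For every $q$, every real $\rho_0$, every $x\ge0$ and every continuous symmetric convex $\Phi$,*
$$\langle\Phi\rangle_{\beta'}(x)\ \le\ \langle\Phi\rangle_\beta(x)\ \le\ \langle\Phi\rangle_{\beta'}(\beta'x/\beta).\tag{4}$$

As in Ref. [8], we also consider the averages $\langle\Phi\rangle^{(N)}=\mathbb E[Z^N\Phi]/\mathbb E[Z^N]$. Born's rule is $N=1$, and forced measurements are $N=0$.

**Theorem 3.** *In (W), let $\beta\in\{1,2\}$, $\rho_0=1/q$ and $N\ge0$. For $\Phi=S_1$ and for $\Phi=1-\Pi$,*
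$$\lim_{x\to\infty}\ \sup_{q\ge2}\Big|\frac1x\ln\langle\Phi\rangle^{(N)}+\gamma_\beta(N)\Big|=0,\qquad
\gamma_\beta(N)=\begin{cases}\dfrac{(2N+\beta)^2}{8\beta},&2N+\beta\le4,\\[2mm]1+\dfrac{2(N-1)}\beta,&2N+\beta\ge4.\end{cases}\tag{5}$$
*In particular, $\gamma_1(N)>\gamma_2(N)$ if and only if $N>1/\sqrt2$.*

All three statements pass to any limit $q\to\infty$ at fixed $x$, so they constrain the scaling functions of Ref. [8]. We neither prove nor use the existence or universality of those limits.

## II. Discrete-time models: reduction to random corners

### A. Removing one dimension

Take a Hermitian matrix with eigenvalues $y_0,\dots,y_m$, and put $P(z)=\prod_j(z-y_j)$. Its compression to a uniformly random hyperplane has characteristic polynomial
$$p(z)=\sum_{j=0}^m w_j\frac{P(z)}{z-y_j}.\tag{6}$$
The weights $w_j$ are the squared moduli of the components of the unit normal, so $w$ has the Dirichlet$(\theta,\dots,\theta)$ law. We use (6) for every $\theta>0$, and set $w_j=1/(m+1)$ for $\theta=\infty$.

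If $y_0<\dots<y_m$, then $p$ has one root $\mu_k$ in each interval $I_k=(y_{k-1},y_k)$. The roots have the Dixon–Anderson density [11,12], proportional to
$$\Delta(\mu)\prod_{k=1}^m|P(\mu_k)|^{\theta-1},\qquad\Delta(\mu)=\prod_{i<k}(\mu_k-\mu_i).\tag{7}$$
For a symmetric function $f$ of $m$ variables, we write $(C_\theta f)(y)=\mathbb Ef(\mu)$.

The weights fluctuate more for smaller $\theta$. However, even the largest root fails to be convex in $w$, so Jensen's inequality does not compare different values of $\theta$.

### B. Admissible functions

Define
$$H_{ii}=\partial_i^2,\qquad H_{ik}=\partial_i\partial_k+\frac{\partial_i-\partial_k}{\mu_i-\mu_k}\quad(i\ne k).\tag{8}$$
Let $\mathcal H_m$ be the cone of symmetric $f\in C^\infty(\mathbb R^m)$ with $H_{ik}f\ge0$ on $[0,\infty)^m$ for all $i,k$. The condition is entrywise, and it suffices to check it at points with distinct coordinates. We call a function *admissible* if it is a locally uniform limit on $[0,\infty)^m$ of elements of $\mathcal H_m$. The Supplemental Material shows that the homogeneous extensions of all the observables in Theorem 1 are admissible.

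The replica structure of Ref. [8] motivates this definition. At two replicas, the real covariance differs from the complex one by a third pairing, which is a positive operator supported on the symmetric subspace. The Hessian of a spectral function, viewed as an operator on two replicas, has eigenvalues $H_{ik}f$ on that subspace.

The proofs use a second description. Put $p_\mu(z)=\prod_k(z-\mu_k)$. By Glaeser's theorem [13], a smooth symmetric $f$ can be written as $f(\mu)=F(p_\mu)$, with $F$ a smooth function on the affine space of monic real polynomials of degree $m$. Since $H_{ik}p_\mu=0$, the chain rule gives
$$H_{ik}f=F''(\partial_ip_\mu,\partial_kp_\mu).\tag{9}$$

Theorem 1 follows from two properties of this cone.

**Proposition 4.** *If $f\in\mathcal H_m$ and $0<\theta<\theta'\le\infty$, then $C_\theta f\ge C_{\theta'}f$ on $[0,\infty)^{m+1}$.*

**Proposition 5.** *If $f\in\mathcal H_m$ and $1\le\theta\le\infty$, then $C_\theta f\in\mathcal H_{m+1}$.*

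Proposition 4 is the main step, and is proved in Sec. III.

### C. Stability of the cone ($\beta\ge2$)

The function $C_\theta f=\mathbb EF(p)$ is smooth and symmetric in $y$. Take distinct $y_j\ge0$ and indices $j\ne l$, and put $P_{jl}=P/[(z-y_j)(z-y_l)]$. With $H_{jl}$ acting on $y$, Eq. (6) gives
$$H_{jl}\,p=\frac{w_j-w_l}{y_j-y_l}P_{jl},\qquad(\partial_{w_j}-\partial_{w_l})p=(y_j-y_l)P_{jl}.$$
For smooth $g$, integration by parts against the Dirichlet density yields
$$\theta\,\mathbb E[(w_j-w_l)g]=\mathbb E[w_jw_l(\partial_{w_j}-\partial_{w_l})g].$$
Applying this to $g=F'(P_{jl})$, we find
$$H_{jl}C_\theta f=\mathbb E\big[F''(\partial_{y_j}p,\partial_{y_l}p)+\theta^{-1}w_jw_l\,F''(P_{jl},P_{jl})\big].\tag{10}$$
This also holds for $\theta=\infty$, where $H_{jl}p=0$.

A polynomial $R$ of degree less than $m$ has coordinates $-R(\mu_i)/p'(\mu_i)$ in the basis $\partial_ip_\mu$. Set
$$s_i=-\frac{P(\mu_i)}{p'(\mu_i)}=\Big[\sum_a\frac{w_a}{(\mu_i-y_a)^2}\Big]^{-1},\qquad X_i=\frac{\sqrt{s_iw_j}}{\mu_i-y_j},\qquad Y_i=\frac{\sqrt{s_iw_l}}{\mu_i-y_l}.$$
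The coordinates of $\partial_{y_j}p$, $\partial_{y_l}p$ and $\sqrt{w_jw_l}\,P_{jl}$ are then $X_i^2$, $Y_i^2$ and $X_iY_i$. By (9),
$$H_{jl}C_\theta f=\frac12\,\mathbb E\sum_{i,k}(H_{ik}f)\Big[(X_iY_k)^2+(X_kY_i)^2+\frac2\theta(X_iY_k)(X_kY_i)\Big].$$
Each bracket is nonnegative when $\theta\ge1$. Finally, $p$ is affine in $y_j$, so
$$H_{jj}C_\theta f=\mathbb E\sum_{i,k}(H_{ik}f)X_i^2X_k^2\ge0 .$$
This proves Proposition 5. ∎

### D. Proof of Theorem 1

Fix a record $\mathbf a$ in (P). A Haar rotation followed by a projector of rank $r$ acts on the spectrum as $q-r$ successive steps (6), followed by padding with zeros. The corresponding term of (2) is therefore obtained from $f$ by a finite chain of operations, each of which is $C_\theta$ or $g\mapsto g(\cdot,0)$. We also allow dilations $g\mapsto g(c\,\cdot)$ with $c>0$. All these operations preserve inequalities on the positive orthant, and the last two preserve the cones.

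Let $f\in\mathcal H_q$ and $\theta<\theta'$, with $\theta'\ge1$. Let $g_\theta$ and $g_{\theta'}$ be the functions obtained at some stage of the two chains. Suppose that $g_\theta\ge g_{\theta'}$ and that $g_{\theta'}$ lies in the cone, as is true at the start. Proposition 4 gives
$$C_\theta g_\theta\ \ge\ C_\theta g_{\theta'}\ \ge\ C_{\theta'}g_{\theta'},$$
and the last function lies in the cone by Proposition 5. Both properties thus persist to the end of the chain. The spectra stay in a compact set, so the inequality extends to admissible $f$. Summing over $\mathbf a$ proves (3) for (P).

For (G), let $K^{(d)}$ be $\sqrt{d/q}$ times the top left $q\times q$ block of a $d\times d$ Haar matrix. The map $\check\rho\mapsto K^{(d)}\check\rho K^{(d)\dagger}$ acts on spectra by padding, corner steps and a dilation. Hence (3) holds for products of such matrices. As $d\to\infty$, $K^{(d)}$ converges in law to a Ginibre matrix, with bounded moments of each order. Since $f$ is continuous and $|f|\le CZ$, the averages converge. ∎

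The same chains give a statement about a single random matrix. Write $\succ$ for majorization.

**Corollary 6.** *Let $A$ be a real symmetric $q\times q$ matrix, and let $U$ be Haar over $\mathbb F$. Let $v_\beta$ be the mean ordered spectrum of the $r\times r$ corner of $UAU^\dagger$, and let $v_\infty$ list the roots of the $(q-r)$th derivative of $\det(z-A)$. Then*
$$v_1\succ v_2\succ v_4\succ v_\infty .$$
*The first two relations also hold for the mean ordered spectra of $KAK^\dagger$, where $A\ge0$ and $K$ is an $r\times q$ Ginibre matrix with $\mathbb E|K_{ab}|^2=1$.*

Indeed, in the first statement we may shift $A$ to make it positive. In both statements we take $f=\Lambda_1,\Lambda_2,\dots$ and note that the mean trace does not depend on $\beta$.

## III. Monotonicity of one corner step for arbitrary $\beta$

We now prove Proposition 4. By continuity we may assume that $0\le y_0<\dots<y_m$ and $\theta'<\infty$.

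The plan is to give each interval $I_k$ its own exponent in (7), and to change the exponents one at a time. This requires a convexity property of the conditional mean of $f$ given one root. We obtain it by showing that the condition $H_{ik}f\ge0$ survives when the other roots are integrated out. In Secs. III A and III B, $\nu_k$ is any finite measure on $I_k$ with a positive density.

### A. Partial averages

Let $\mathcal E$ be the space of real polynomials of degree at most $m$. We regard measures as linear forms on $\mathcal E$, and write $\delta_t,\dot\delta_t,\ddot\delta_t$ for the forms $R\mapsto R(t),R'(t),R''(t)$. For $m+1$ forms, define the bracket
$$[v_0,\dots,v_m]=\det\big(v_a(z^b)\big)_{a,b=0}^m .$$

Call a list of forms *ordered* if it consists of nonzero positive measures carried by disjoint intervals or points, listed from left to right. A point mass $\delta_t$ may also be followed by $\dot\delta_t$, or by $\dot\delta_t,\ddot\delta_t$. The bracket of an ordered list is strictly positive, because it is an integral of confluent Vandermonde determinants.

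Take a nonempty $J\subset\{1,\dots,m\}$ and $t\in\prod_{l\in J}I_l$. Put $g_l=\delta_{t_l}$ for $l\in J$ and $g_l=\nu_l$ otherwise, and define
$$G^J(t)=\int\Delta\,f\prod_lg_l(d\mu_l),\qquad Q^J_t(z)=\int\Delta\,p_\mu(z)\prod_lg_l(d\mu_l)=[g_1,\dots,g_m,\delta_z].\tag{11}$$
The polynomial $Q=Q^J_t$ has degree $m$ and is annihilated by every $g_l$. It therefore has one simple root in each $I_l$. With $\partial_l=\partial/\partial t_l$, differentiating $Q(t_k)=0$ gives
$$(\partial_lQ)(t_k)=-\delta_{kl}\,Q'(t_l)\qquad(k,l\in J).\tag{12}$$
It follows that $Q$ and the $\partial_lQ$ form a basis of the $(|J|+1)$-dimensional space
$$\mathcal E_J=\{R\in\mathcal E:\ \nu_l(R)=0\text{ for all }l\notin J\}.$$

Let $\tau$ be the linear form on $\mathcal E_J$ determined by $\tau(Q)=G^J(t)$ and $\tau(\partial_lQ)=\partial_lG^J(t)$. Set
$$h^J_{ik}(t)=\partial_i\partial_kG^J-\tau(\partial_i\partial_kQ).$$
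For any operator $D=\partial_i\partial_k+(\text{terms of order}\le1)$, we then have, at the point $t$,
$$DG^J=h^J_{ik}+\tau(DQ).\tag{13}$$

**Lemma 7.** *If $f\in\mathcal H_m$, then $h^J_{ik}\ge0$ for every nonempty $J$ and all $i,k\in J$.*

We argue by downward induction on $|J|$. For $J=\{1,\dots,m\}$, the restriction of $\tau$ to monic polynomials is the affine tangent to $F$ at $p_t$. Thus $G^J(\mu)-\tau(Q^J_\mu)=\Delta(\mu)[F(p_\mu)-\tau(p_\mu)]$, and (9) gives $h^J_{ik}=\Delta\,H_{ik}f\ge0$.

### B. Integrating out one root

Suppose the lemma holds for $J'=J\cup\{j\}$, where $j\notin J$. Fix $t$ and $i,k\in J$, and put $\nu=\nu_j$. Write $Q_u$, $\tau_u$ and $h_{ll'}(u)$ for the objects attached to $J'$ at $t_j=u$. The basis property above also holds at the endpoints of $I_j$, so $\tau_u$ is smooth on the closed interval. Differentiating its definition in $u$ gives
$$\dot\tau_u(Q_u)=0,\qquad\dot\tau_u(\partial_lQ_u)=h_{lj}(u)\qquad(l\in J').\tag{14}$$

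Below we choose an operator $D$ as in (13), with constant coefficients, such that $DQ^J=\int DQ_u\,\nu(du)$ vanishes at $t$. The polynomial
$$R_u=\int_{s>u}DQ_s\,\nu(ds)\in\mathcal E_{J'}$$
then vanishes when $u$ is either endpoint of $I_j$. Expand it as
$$R_u=c_0Q_u+\sum_{l\in J'}c_l\,\partial_lQ_u,\qquad c_l=\frac{R_u(t_l)}{(\partial_lQ_u)(t_l)},$$
where the formula for $c_l$ follows from (12). We apply (13) to both $J$ and $J'$, integrate by parts, and use (14):
$$h^J_{ik}=\int\big[h_{ik}(u)+\tau_u(DQ_u)\big]\nu(du)=\int h_{ik}(u)\,\nu(du)+\sum_{l\in J'}\int_{I_j}c_l(u)\,h_{lj}(u)\,du .\tag{15}$$
It remains to choose $D$ and to show that every $c_l$ in (15) is nonnegative.

Call the forms $g_l$ with $l\ne i,k,j$ *frozen*, and write $\equiv$ for equality modulo their span. Let $\langle\cdots\rangle$ denote the bracket in (11) as a function of its other entries, in the order: slot $i$, slot $k$ if $k\ne i$, slot $j$, last slot. Put
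$$A=\delta_{t_i},\qquad B=\delta_{t_k},\qquad V=\delta_u,$$
and split $\nu=\nu_-+\nu_+$ into its parts to the left and to the right of $u$.

**Parity rule.** Suppose the entries of $\langle\cdots\rangle$ come in ordered groups belonging to $I_i$, $I_k$ (if $k\neq i$) and $I_j$, in this order. Then the bracket is nonzero, and *its sign depends only on the parities of the group sizes*. To see this, move the frozen entries to the front, which costs a fixed sign. Sorting the full list then only requires moving whole groups past frozen entries and past each other.

**Case $i=k$.** Write $\ddot A\equiv b\dot A+b_0A+\kappa\nu$, where $\kappa=\langle A\dot A\ddot A\rangle/\langle A\dot A\nu\rangle$. Take $D=\partial_i^2-b\partial_i-b_0$. Then $DQ_s(z)=\kappa\langle\nu\,\delta_s\,\delta_z\rangle$, so $DQ^J=0$ and
$$R_u(z)=\kappa\langle\nu_-\nu_+\delta_z\rangle .$$
This polynomial vanishes at the frozen points $t_l$. The two remaining coefficients are
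$$c_i=\frac{\langle A\dot A\ddot A\rangle\,\langle A\nu_-\nu_+\rangle}{\langle A\dot A\nu\rangle\,\langle A\dot AV\rangle},\qquad c_j=\frac{\langle A\dot A\ddot A\rangle}{\langle AV\dot V\rangle}\cdot\frac{\langle\nu_-V\nu_+\rangle}{\langle A\dot A\nu\rangle}.$$
The group sizes $(3,0)$ and $(1,2)$ have the same parities, and so do $(0,3)$ and $(2,1)$. Hence $c_i,c_j>0$.

**Case $i\ne k$.** Put $\Omega=\langle A\dot AB\dot B\rangle$ and $E=\langle AB\nu_-\nu_+\rangle$. By Cramer's rule, $\nu\equiv\xi+\eta$, where
$$\xi=b(\dot A+b_0A),\qquad\eta=d(\dot B+d_0B),\qquad b=\frac{\langle AB\dot B\nu\rangle}\Omega\ne0,\qquad d=\frac{\langle A\dot AB\nu\rangle}\Omega\ne0 .$$
Take $D=(\partial_i+b_0)(\partial_k+d_0)$. Then
$$bd\,DQ_s(z)=\langle\xi\,\eta\,\delta_s\delta_z\rangle=\langle\xi\,\nu\,\delta_s\delta_z\rangle ,$$
so $DQ^J=0$ and $bd\,R_u(z)=\langle\xi\nu_-\nu_+\delta_z\rangle$.

Modulo $\nu_\pm$ and the frozen forms, we have $\xi=-\eta=\lambda A+\lambda'B$. Cramer's rule, applied to $-\eta$ for $\lambda$ and to $\xi$ for $\lambda'$, gives
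$$\lambda E=d\,\langle B\dot B\nu_-\nu_+\rangle,\qquad\lambda'E=b\,\langle A\dot A\nu_-\nu_+\rangle .$$
Therefore
$$R_u(z)=\frac\Omega E\left(\frac{\langle B\dot B\nu_-\nu_+\rangle}{\langle AB\dot B\nu\rangle}\langle A\nu_-\nu_+\delta_z\rangle+\frac{\langle A\dot A\nu_-\nu_+\rangle}{\langle A\dot AB\nu\rangle}\langle B\nu_-\nu_+\delta_z\rangle\right).$$
This again vanishes at the frozen points. Evaluation at $t_i$, $t_k$ and $u$ gives
$$c_i=\frac{\Omega\,\langle A\dot A\nu_-\nu_+\rangle}{\langle A\dot AB\nu\rangle\langle A\dot ABV\rangle},\qquad c_k=\frac{\Omega\,\langle B\dot B\nu_-\nu_+\rangle}{\langle AB\dot B\nu\rangle\langle AB\dot BV\rangle},$$
$$c_j=\frac1{E\,\langle ABV\dot V\rangle}\left(\Omega\langle B\dot B\nu_-\nu_+\rangle\frac{\langle A\nu_-V\nu_+\rangle}{\langle AB\dot B\nu\rangle}+\Omega\langle A\dot A\nu_-\nu_+\rangle\frac{\langle B\nu_-V\nu_+\rangle}{\langle A\dot AB\nu\rangle}\right).$$
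The brackets pair off under the parity rule:

* $\Omega$, $\langle A\dot A\nu_-\nu_+\rangle$ and $\langle B\dot B\nu_-\nu_+\rangle$ have only groups of even size.
* In the denominators of $c_i$, of $c_k$ and of the prefactor of $c_j$, the two brackets have identical group sizes.
* The two ratios in $c_j$ compare $(1,0,3)$ with $(1,2,1)$, and $(0,1,3)$ with $(2,1,1)$.

Thus $c_i,c_k,c_j>0$, and (15) completes the proof of Lemma 7. ∎

### C. Changing one exponent

Now take $\nu_k=|P(t)|^{\theta_k-1}dt$ on $I_k$, with arbitrary $\theta_k>0$. Since $P$ vanishes at both ends of $I_k$,
$$\nu_k(P')=0\qquad\text{for every value of }\theta_k.\tag{16}$$

Fix $i$ and let $J=\{i\}$. The objects $G=G^J$ and $Q=Q^J$ do not depend on $\theta_i$. Since $Q_t(z)=-Q_z(t)$, the polynomial $t\mapsto\tau(Q_t)$ belongs to $\mathcal E_J$ for any fixed linear form $\tau$. In particular, $\mathcal E_J$ contains the leading coefficient $\ell(t)$ of $Q_t$, which has degree $m-1$ and is positive on the closure of $I_i$. By (16), $\mathcal E_J$ also contains $P'$, which has degree $m$. So $\ell$ and $P'$ form a basis of $\mathcal E_J$.

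The function $\varphi=P'/\ell$ has no critical point in $I_i$. Otherwise some polynomial $P'-c\ell$ would have a double root in $I_i$ and a root in each of the other $m-1$ intervals, which exceeds its degree. We can therefore write $G/\ell=\psi\circ\varphi$ with $\psi$ smooth.

For the form $\tau$ attached to a point $t_0$, the ratio $\tau(Q_t)/\ell(t)$ is an affine function of $\varphi(t)$, and it is tangent to $\psi$ at $\varphi(t_0)$. It follows that
$$\ell\,\varphi'^2\,\psi''(\varphi)=h^J_{ii}\ge0 .$$
Thus $\psi$ is convex.

Let $\pi_\theta$ be the probability density on $I_i$ proportional to $\ell\,|P|^{\theta-1}$. The mean of $f$ under the normalized measure $\Delta\prod_k\nu_k$ is $\int\psi(\varphi)\,\pi_{\theta_i}\,dt$. By (16), $\int\varphi\,\pi_\theta\,dt=0$ for every $\theta$.

We conclude with the classical crossing argument [14]. On $I_i$ the function $|P|$ is strictly log-concave and vanishes at the endpoints. For $\theta<\theta'$, the difference $\pi_\theta-\pi_{\theta'}$ is therefore negative on an interval $(t_-,t_+)$ and nonnegative outside it. Let $\psi_0$ be the affine function that agrees with $\psi$ at $\varphi(t_\pm)$. By convexity, $(\psi-\psi_0)\circ\varphi$ is nonpositive on that interval and nonnegative outside it. Hence
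$$\int\psi(\varphi)(\pi_\theta-\pi_{\theta'})\,dt=\int(\psi-\psi_0)(\varphi)\,(\pi_\theta-\pi_{\theta'})\,dt\ \ge0 .$$
Raising $\theta_1,\dots,\theta_m$ from $\theta$ to $\theta'$, one after another, proves Proposition 4. ∎

## IV. Continuous-time model: convex order

In continuous time we can compare generators directly. The method is the propagation of convexity familiar from volatility comparisons [15]. The view of $1/\beta$ as the strength of the noise transverse to an isospectral orbit appears in Ref. [16].

Regard a smooth symmetric $f$ as a function of a Hermitian matrix. At $\operatorname{diag}(y)$, second-order perturbation theory gives
$$\nabla^2f[X,X]=\sum_{i,k}\partial_i\partial_kf\,X_{ii}X_{kk}+\sum_{i\ne k}\frac{\partial_if-\partial_kf}{y_i-y_k}|X_{ik}|^2 .\tag{17}$$
By (1) and Itô's formula, the generator of $\check\rho$ acts on spectral functions as
$$L_\beta=L_\infty+\frac1\beta L_{\rm d},\qquad L_\infty=\sum_{i<k}y_iy_k\frac{\partial_i-\partial_k}{y_i-y_k},\qquad L_{\rm d}=\sum_iy_i^2\partial_i^2,\tag{18}$$
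in agreement with Ref. [8]. For a symmetric convex $f$, the divided differences in (17) are nonnegative. Such an $f$ is therefore convex as a function of the matrix, and $L_\infty f\ge0$ and $L_{\rm d}f\ge0$ on the positive orthant.

**Proof of Theorem 2.** The homogeneous extension of a convex $\Phi$ is convex. On the orthant it is an increasing limit of symmetric maxima of finitely many linear functions, and each of these is the uniform limit of its Gaussian convolutions. It thus suffices to compare $\mathbb Ef$ for smooth symmetric convex $f$ on $\mathbb R^q$ with bounded first and second derivatives.

Let $u(x,Y)=\mathbb Ef(M_xYM_x^\dagger)$, where $M$ is the process with index $\beta'$. This is a spectral function of $Y$, and it solves $\partial_xu=L_{\beta'}u$. It is convex in $Y$ because the evolution is linear in $Y$. Its first two derivatives in $Y$ are bounded, locally uniformly in $x$.

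Now evaluate $u$ along the process $\check\rho$ with index $\beta$, whose entries lie in a subfield. For $c>0$ and $0\le s\le x$,
$$\frac d{ds}\,\mathbb E\,u\big(c(x-s),\check\rho_s\big)=\mathbb E\Big[(1-c)L_\infty u+\Big(\frac1\beta-\frac c{\beta'}\Big)L_{\rm d}u\Big].$$
The right side is nonnegative for $c=1$ and nonpositive for $c=\beta'/\beta$. Integration over $s$ gives (4). ∎

The first inequality has an operational meaning: *in (W), the real Born ensemble of spectra can be produced from the complex one at the same time $x$ by one further measurement, chosen with knowledge of the state.*

To see this, conjugate both ensembles by an independent Haar unitary. By Theorem 2 they are then ordered on all continuous convex functions of the density matrix. Strassen's theorem [17] says that two laws on a compact convex set that are ordered in this way are related by a mean-preserving kernel. So there is a kernel $\kappa(\rho,d\sigma)$ that carries the complex ensemble to the real one and satisfies $\int\sigma\,\kappa(\rho,d\sigma)=\rho$. The standard Kraus operators $\sigma^{1/2}\rho^{-1/2}$ (see, for example, Ref. [18]) realize this kernel as a measurement on the support of $\rho$.

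## V. Large-$x$ decay at arbitrary replica index

We now prove Theorem 3. Let $e_k$ be the elementary symmetric polynomials in $y$, and put $\epsilon=1-\Pi=2e_2/Z^2$. The symbol $\asymp$ means that a ratio lies between positive constants independent of $q$ and $x$.

**Principal minors.** As in the classical computation of Lyapunov exponents [19], we use the leading principal minors $D_1,D_2$ of $X=M^\dagger M$. Equation (1) gives $dX=M^\dagger\,dW\,M$. Orthonormalizing the first two columns of $M$ yields a $2\times2$ Hermitian Brownian motion $\tilde W$ such that
$$dD_1=D_1\,d\tilde W_{11},\qquad dD_2=D_2\,(d\tilde W_{11}+d\tilde W_{22}-dx).$$
These are geometric Brownian motions, and
$$\mathbb E\big[D_1^{N-2b}D_2^b\big]=e^{x[N(N-1)/\beta-g(b)]},\qquad g(b)=\frac{b(2b_*-b)}\theta,\qquad b_*=\frac{N+\theta}2 .\tag{19}$$

Given $y$, the eigenvector matrix $U$ of $X$ is Haar distributed. The Cauchy–Binet formula gives $D_k=q^k\binom qk^{-1}e_kR_k$. Here $R_k$ is a convex combination, with weights depending only on $y$, of variables distributed as $\binom qk|\det U_{k\times k}|^2$.

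The variable $|U_{11}|^2$ is Beta$(\theta,(q-1)\theta)$. The variable $|\det U_{2\times2}|^2$ is distributed as a product of independent Beta$(2\theta,(q-2)\theta)$ and Beta$(\theta,(q-2)\theta)$ variables, and equals $1$ if $q=2$. By Jensen's inequality, $\mathbb E[R_k^s\,|\,y]$ is therefore bounded uniformly in $q$ and $y$, for $k=1,2$ and each $s>-\theta$.

For $s>-\theta$ and $b\ge0$, Hölder's inequality bounds $\mathbb E[R_1^sR_2^b\,|\,y]$ from above. It also bounds a small negative moment of $R_1^sR_2^b$, which gives a positive lower bound on the same expectation. Hence, for any real $N$,
$$\mathbb E[Z^N\epsilon^b]\asymp e^{x[N(N-1)/\beta-g(b)]},\qquad\langle\epsilon^b\rangle^{(N)}\asymp e^{-xg(b)}\qquad(0\le b<b_*).\tag{20}$$

**Purity.** Put $\bar b=\min(b_*,1)$, so that $\gamma_\beta(N)=g(\bar b)$. If $b_*>1$, Eq. (20) with $b=1$ is the claim.

If $b_*\le1$, the upper bound follows from $\epsilon\le\epsilon^b$ by letting $b\uparrow b_*$. For the lower bound, we use the convexity of $b\mapsto\ln\langle\epsilon^b\rangle^{(N)}$. For $0<b_1<b_2<b_*$ it gives
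$$\ln\langle\epsilon\rangle^{(N)}\ge-x\Big[g(b_2)+(1-b_2)\frac{g(b_2)-g(b_1)}{b_2-b_1}\Big]-O(1).$$
Since $g'(b_*)=0$, the bracket tends to $g(b_*)$ as $b_1,b_2\uparrow b_*$.

**Von Neumann entropy.** We have $S_1\ge\epsilon$, so only an upper bound is needed. Let $p_1\ge p_2\ge\dots$ be the normalized spectrum, and put $\delta=1-p_1\le\epsilon$ and $T=\sum_k\sqrt{p_k}\ge1$. Jensen's inequality gives, for $0<b<1$,
$$S_1\le\delta+2\delta\ln(T/\delta)\le C_b\,\epsilon^b(1+\ln T).$$

From $L_\beta e_k=-\binom k2e_k$ we get $\mathbb Ee_k\le e^{-xk(k-1)/2}$. The $k$th largest eigenvalue satisfies $y_k^k\le e_k$, so $\mathbb E\sqrt{y_k}\le e^{-x(k-1)/4}$. For $x\ge1$, Hölder's inequality and (20) then give
$$\mathbb E[Z^NT^{1/4}]\le\big(\mathbb EZ^{(8N-1)/6}\big)^{3/4}\Big(\mathbb E\sum_k\sqrt{y_k}\Big)^{1/4}\le e^{Cx},$$
where we used $(8N-1)/6>-\theta$. By Markov's inequality, each $L^r$ norm of $\ln T$ under $\langle\cdot\rangle^{(N)}$ is $O(x)$, uniformly in $q$. Therefore
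$$\langle S_1\rangle^{(N)}\le Cx\,\big(\langle\epsilon^{b'}\rangle^{(N)}\big)^{b/b'}\qquad(0<b<b'<\bar b).$$
Letting $b,b'\uparrow\bar b$ proves (5).

Finally, $\gamma_1-\gamma_2$ equals $(2N^2-1)/8$ on $[0,1]$, $(2N-1)^2/8$ on $[1,3/2]$, and $N-1$ beyond. It changes sign only at $N=1/\sqrt2$. ∎

The two physical ensembles have the following rates.

| | real | complex |
|---|---|---|
| Born's rule | $9/8$ | $1$ |
| Forced measurements | $1/8$ | $1/4$ |

The complex Born rate agrees with the exact two-level result of Ref. [5]. The real Born rate corrects the tail $e^{-x}x^{-3/2}$ proposed in the Supplemental Material of Ref. [8], which was inferred from an analytic continuation of hook partitions.

## VI. Limits of the Born-rule ordering

**Unsharp measurements.** Theorem 1 does not extend to arbitrary real Kraus operators. Take $q=2$, $\rho_0=(1+r\sigma_z)/2$ and $K_\pm=[(1\pm s\sigma_z)/2]^{1/2}$, with $0<r,s<1$. After one Haar rotation and one measurement,
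$$1-\langle\Pi\rangle=\tfrac12(1-r^2)(1-s^2)\,\mathbb E\,\frac1{1-r^2s^2c^2},$$
where $c$ is the cosine of the polar angle of the rotated Bloch vector. On $[-1,1]$, it has the arcsine law for $\beta=1$ and the uniform law for $\beta=2$. The two expectations are $(1-r^2s^2)^{-1/2}$ and $\operatorname{artanh}(rs)/(rs)$. The first is larger, so the real process ends up less pure on average.

**Rényi index $n>1$.** In (W), take $\rho_0$ with one eigenvalue $1/2$ and all the others equal. Let $f$ be the homogeneous extension of $-S_n$. As $q\to\infty$, the small eigenvalues contribute $O(q^{1-n}+q^{-1})$ to $L_{\rm d}f$, and
$$L_{\rm d}f\ \to\ \frac n{n-1}\,y_1^2\,\partial_1^2\big[Z\ln(y_1/Z)\big]=-\frac n{4(n-1)} .$$
By (18), the initial slope of $\langle S_n\rangle_1-\langle S_n\rangle_2$ is $-\frac12L_{\rm d}f$. It is positive for large $q$, so the ordering fails at small times.

## VII. Conclusions

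The short-time advantage of real monitoring found in Ref. [8] is the beginning of an exact inequality, whose range depends on the protocol and on the average.

* **Discrete time.** For projective and Ginibre measurements under Born's rule, real dynamics purifies at least as much as complex dynamics at every size and time, as measured by $S_n$ with $0<n\le1$, by $\Pi$, or by $\Lambda_r$.
* **Continuous time.** For Gaussian weak measurements, the Born-rule inequality covers all continuous convex spectral functions. From the maximally mixed state, the late-time order reverses for replica index $0\le N<1/\sqrt2$.

The smaller size of the space of real matrices therefore does not by itself fix the order. The proofs use the fact that Born's rule turns entropies into homogeneous functions of degree one of a linearly evolving state.

We have not decided whether Theorem 1 holds for every symmetric convex $\Phi$, or whether $\langle S_2\rangle$ is ordered when the initial state is maximally mixed. It would also be interesting to know whether a comparison survives in local circuits, where $t_{\rm P}$ can itself depend on the symmetry class.

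## Supplemental Material: admissibility of the observables

Suppose that a symmetric $f$ is continuous on $[0,\infty)^q$, and is smooth with all $H_{ik}f\ge0$ in the interior. Then $f$ is admissible. Indeed, the operators (8) commute with a common shift of the variables. The functions $f(y_1+\varepsilon,\dots,y_q+\varepsilon)$, cut off smoothly and symmetrically outside the orthant, thus lie in $\mathcal H_q$ and converge to $f$.

The homogeneous extensions of $\Pi$ and of $-S_n$ with $n\le1$ are convex, so they satisfy $H_{ii}f\ge0$. By homogeneity, it remains to check $i\ne k$ at $Z=1$.

**Purity.** For $f=\sum_jy_j^2/Z$, we find $H_{ik}f=2(1-y_i-y_k+\Pi)\ge0$.

**Entropies.** Let $0<n<1$, $\Sigma=\sum_jy_j^n$ and $u_j=y_j^{n-1}$. Then $(1-n)f=nZ\ln Z-Z\ln\Sigma$, and
$$\frac{(1-n)\Sigma}n\,H_{ik}f=\Sigma+\frac{n\,u_iu_k}\Sigma-u_i-u_k+\frac{u_k-u_i}{y_i-y_k}.$$
Write $y_i/y_k=e^{2a}$ with $a>0$. The first two terms add up to at least $2\sqrt{n\,u_iu_k}$. Moreover $1/(y_i-y_k)\ge\coth a$, because $y_i+y_k\le1$. After division by $2\sqrt{u_iu_k}$, the right side is therefore at least
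$$\sqrt n-\cosh\big((1-n)a\big)+\sinh\big((1-n)a\big)\coth a=\sqrt n-\frac{\sinh na}{\sinh a}\ \ge\ \sqrt n-n\ >0 .$$
The case $n=1$ follows because $S_n\to S_1$ uniformly on the simplex.

**Partial sums.** The case $r=q$ is linear. For $r<q$,
$$\Lambda_r(y)=\min_s\Big[rs+\sum_j(y_j-s)_+\Big].$$
Replace $t_+$ by $\chi(t)=\varepsilon\ln(1+e^{t/\varepsilon})$, and call the result $f_\varepsilon$. It differs from $\Lambda_r$ by at most $q\varepsilon\ln2$. The minimizer $s(y)$ is unique and smooth. With $\chi'_j=\chi'(y_j-s)$ and $\chi''_j=\chi''(y_j-s)$, implicit differentiation gives
$$H_{ii}f_\varepsilon=\chi_i''-\frac{(\chi_i'')^2}{\sum_j\chi_j''}\ge0,\qquad H_{ik}f_\varepsilon=\frac{\chi_i'-\chi_k'}{y_i-y_k}-\frac{\chi_i''\chi_k''}{\sum_j\chi_j''}.$$
Since $\chi''$ is unimodal, the divided difference is at least $\min(\chi_i'',\chi_k'')$. The subtracted term is at most this minimum. Thus $f_\varepsilon\in\mathcal H_q$, and $\Lambda_r$ is admissible. ∎
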